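\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{mainres}{Main result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sz}{\operatorname{sz}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Near-optimal Time-dependent Hamiltonian Learning\\ from Continuous Weak Measurements via a Virtual Zeno Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

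\begin{abstract}
Continuous weak measurements follow a driven quantum device throughout its evolution, which makes them a natural probe of a time-dependent Hamiltonian. The existing many-body guarantee for this task is conditional. It involves a condition number and an accumulated error that are not bounded in advance, and it is informative only for times that shrink with the system size. We prove an unconditional guarantee that uses only product probes and monitoring in one fixed basis. For any bounded-degree Hamiltonian on $n$ qubits with coefficients of H\"older smoothness $\beta$, and any fixed time window, $\Theta(\Gamma^{-1}\epsilon^{-2-3/\beta}\log(n/\epsilon\delta))$ trajectories at measurement rate $\Gamma$ are sufficient, and in the worst case necessary, to learn all identifiable coefficients to uniform error $\epsilon$ with probability $1-\delta$. The classical cost is nearly linear in $n$. At fixed $\Gamma$, the number of trajectories grows with the length $T$ of the window as $e^{O(T\log^2T)}$, and a factor $e^{\Gamma T}$ is unavoidable. In contrast, the averaged signals used so far can be doubly exponentially insensitive in $T$. The protocol multiplies each trajectory by a polynomial of its own past record, which freezes a chosen local operator without any control of the device.
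\end{abstract}

\maketitle

\section{Introduction}

Gates, ramps and quenches are generated by Hamiltonians that change in time. Calibrating them requires estimating a whole trajectory $H(t)$, often on a device that offers one readout basis and cannot be interrupted. For static generators, Hamiltonian learning (HL) is well understood. Local Hamiltonians and Lindbladians can be learned with optimal or nearly optimal resources~\cite{Haah,HTFS,Arad,Lewis}, and much remains possible under severe restrictions on control~\cite{Gong}. Most of these methods examine the evolution shortly after the preparation of a known state. For a time-dependent generator this is not an option, since the probe reaches time $t$ only after it has been scrambled by the unknown earlier dynamics.

Two rigorous approaches address this difficulty. Stilck Fran\c{c}a, M\"obus, Rouz\'e and Werner~\cite{SF} stop the evolution at chosen times and measure in arbitrary product Pauli bases. Their sample complexity is logarithmic in the number of qubits for constant times, graphs of polynomial growth and sufficiently weak dephasing. Their probe operators fill a light cone, and the sample bound is exponential in the weight of these operators. The second approach monitors every qubit continuously in a fixed basis. It was demonstrated on one and two qubits by Siva \emph{et al.}~\cite{Siva} and extended to sparse many-body Hamiltonians by Jim\'enez-Rodr\'iguez, Franceschetto, Ac\'in and Pereira~\cite{Source}, whose measurement model we adopt.

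To our knowledge, Theorem~1 of Ref.~\cite{Source} is the only sample-complexity bound for time-dependent many-body HL in this model. As its authors point out, it is not an a priori guarantee. It depends on the smallest singular value $\sigma_{\min}$ of the reconstruction matrices and on the error made at all earlier times, and neither is controlled. Its bias term grows exponentially in $\|H\|_\infty t$, so for an extensive Hamiltonian it is informative only for $t=O(1/n)$. The reconstruction also propagates $2^n$-dimensional density matrices. It thus remained open whether weak-measurement records determine $H(t)$ efficiently on a window of constant length.

Here we show that they do, and we determine the cost. There are four results. (i)~We prove an a priori bound that is uniform in time, logarithmic in $n$, and valid for every bounded-degree interaction graph, every window and every measurement strength. It has no conditioning hypothesis and no bias floor. (ii)~On a fixed window, the reconstruction takes time nearly linear in $n$ and polynomial in $1/\epsilon$. (iii)~A lower bound shows that the dependence on $n$, $\epsilon$, $\delta$ and a common measurement rate is optimal, and that the exponent of the growth in $T$ is optimal up to a factor $\log^2T$. (iv)~For some Hamiltonians, the exact reconstruction matrices of Ref.~\cite{Source} have $\sigma_{\min}$ doubly exponentially small in $T$ for every choice of probes. Our dependence on $T$ therefore relies on information that is lost when the records are averaged.

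The new ingredient is a virtual Zeno effect. Decoupling pulses and Zeno kicks have been used to isolate local patches in static HL~\cite{HTFS,Zeno}. We obtain a similar isolation in post-processing, by reweighting each trajectory according to its past record. The calculus behind this step is standard: record statistics are generated by a tilted Liouvillian~\cite{Tilloy}, detector noise can be deconvolved from them~\cite{Bednorz}, and record correlations have been used to fit parameters~\cite{Guilmin}. Outcome-dependent reweighting also appears in error mitigation~\cite{Shtanko}. What we add is a polynomial of degree $O(T\log T)$ that freezes a local operator under every Hamiltonian in the class, together with a stable reconstruction built on it.

Section~\ref{sec:prelim} fixes the model and Sec.~\ref{sec:protocol} describes the protocol. Section~\ref{sec:filters} constructs the reweighting functions. The upper bounds are stated in Sec.~\ref{sec:bounds} and the lower bounds in Sec.~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses limitations. The appendices contain the proofs.

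\section{Preliminaries}
\label{sec:prelim}

An $n$-qubit system evolves for $0\le t\le T$ under
\begin{equation}
H(t)=\sum_{m=1}^r\mu_m(t)W_m ,
\end{equation}
where the $W_m$ are known, distinct Pauli strings of weight at most $K$. A string \emph{flips} the sites on which it acts as $X$ or $Y$, and it is \emph{diagonal} if it flips none. As in Ref.~\cite{Source}, the learning targets are the non-diagonal terms. We assume that no $W_m$ is diagonal until Corollary~\ref{cor:diagonal}, which removes this assumption.

Fix $\beta>0$ and put $q=\lceil\beta\rceil$ and $\alpha=\beta-q+1$. Each $\mu_m$ belongs to the H\"older class $\mathcal H_\beta$ of functions $f$ with
\begin{equation}
\begin{gathered}
|f^{(p)}(t)|\le1\qquad(0\le p<q),\\
|f^{(q-1)}(t)-f^{(q-1)}(s)|\le|t-s|^{\alpha}.
\end{gathered}
\end{equation}
Given $\epsilon,\delta\in(0,1/2)$, the task is to output $\hat\mu$ such that
\begin{equation}
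\sup_{0\le t\le T}\ \max_m|\hat\mu_m(t)-\mu_m(t)|\le\epsilon
\label{eq:goal}
\end{equation}
with probability at least $1-\delta$. Replacing $\epsilon$ by $\epsilon/\sqrt r$ gives the $\ell_2$ guarantee of Ref.~\cite{Source} at all times simultaneously. A trajectory $\lambda=(\lambda_m)$ is called \emph{admissible} if it is piecewise continuous and $|\lambda_m|\le1$.

\subsection{Continuous weak measurements and their records}

Each $Z_j$ is monitored at a known rate $\Gamma_j>0$. We write $\Gamma=\min_j\Gamma_j$ and $\Gamma_{\max}=\max_j\Gamma_j$. We assume $\Gamma_{\max}\le1$ and $T\ge2$. These conditions, like the unit constants in $\mathcal H_\beta$, can always be met by a change of the unit of time. The average state evolves with the generator
\begin{equation}
\cL_t\rho=-i[H(t),\rho]+\sum_j\frac{\Gamma_j}{2}(Z_j\rho Z_j-\rho),
\end{equation}
whose propagator from $s$ to $t$ is denoted by $\Phi_{t,s}$. One run, or trajectory, produces the integrated currents
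\begin{equation}
dR_j=\sqrt{2\Gamma_j}\,\langle Z_j\rangle_{\rm c}\,dt+d\mathsf w_j ,
\label{eq:record}
\end{equation}
where $\langle\cdot\rangle_{\rm c}$ refers to the conditional state and the $\mathsf w_j$ are independent Wiener processes. Every run starts from a fresh product state $\psi$, whose factors are drawn independently and uniformly from the six Pauli eigenstates. This is the overcomplete ensemble of Ref.~\cite{Source}.

We use the standard linear description of this experiment~\cite{BG}. Let $\E_0$ be the expectation under which $\psi$ is drawn as above and the $R_j$ are independent Wiener processes. Let $\tilde\rho(0)=|\psi\rangle\langle\psi|$ and
\begin{equation}
d\tilde\rho=\cL_t\tilde\rho\,dt+\sum_j\sqrt{\Gamma_j/2}\,\{Z_j,\tilde\rho\}\,dR_j .
\label{eq:linear}
\end{equation}
If $F$ depends on $\psi$ and on the record up to time $t$, its physical expectation is $\E F=\E_0[F\Tr\tilde\rho(t)]$. The conditional state is $\tilde\rho/\Tr\tilde\rho$.

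\subsection{Interaction graphs and operator size}

Two terms are adjacent in the interaction graph if their supports meet. We assume that its degree is at most $\cD$ and make no geometric assumption. In particular $r\le(\cD+1)n$. The symbols $C$ and $c$ denote positive constants that depend only on $K$, $\cD$ and $\beta$. We put $v=3(\cD+1)$.

Operators carry the inner product $\ip AB=2^{-n}\Tr(A^\dagger B)$ and its norm $\|\cdot\|$, and superoperators carry the induced norm. Pauli strings are orthonormal, and $\Phi_{t,s}$ is a contraction.

\begin{defn}[Patch and size]
Fix a target term $W_m$. Let $\mathcal C_0$ be the set of terms within graph distance two of $W_m$, and let $\ell_0=|\mathcal C_0|\le\cD^2+1$. The \emph{patch} is the union of their supports. The \emph{size} $\sz(P)$ of a Pauli string is the least cardinality of a connected set of terms that contains $\mathcal C_0$ and whose supports cover that of $P$. We write $\cS P=\sz(P)P$ and let $\Pi_\ell$ project onto the strings of size at most $\ell$.
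\end{defn}

Only strings of finite size will occur. A string of size at most $\ell$ has weight at most $K\ell$. There are at most $e^{C\ell}$ such strings, because a bounded-degree graph has at most $e^{C\ell}$ connected sets of at most $\ell$ vertices through a given vertex.

\section{Protocol description}
\label{sec:protocol}

\subsection{Overview}

The slope of the signal of qubit $j$ is linear in the instantaneous coefficients, with a matrix that depends on the current state. If that state could be replaced by a suitable Pauli string, the slope would equal a single coefficient. We arrange this approximately by averaging the trajectories with signed weights. Constant accuracy is enough, because the remaining error can be computed from a candidate Hamiltonian and removed by iteration. The reweighting therefore does not depend on $\epsilon$, which is why the rate in $\epsilon$ is optimal.

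\subsection{From reweighted records to local equations}

The record is sampled at the times $t_k=k\Delta t$. The \emph{grid} consists of those $t_k$ with $t_{k+q+1}\le T$. Fix a target $W_m$, a site $j$ that it flips, and a grid time $t=t_k$. For admissible $\lambda$, define
\begin{equation}
J^\lambda=-i\!\!\sum_{m':\,W_{m'}\text{ flips }j}\!\!\lambda_{m'}(t)Z_jW_{m'},\qquad Q=-iZ_jW_m .
\end{equation}
The sum contains at most $\cD+1$ orthonormal Hermitian strings $-iZ_jW_{m'}$, all supported on the patch. Hence $\ip{J^\lambda}{Q}=\lambda_m(t)$.

A \emph{filter} is a real polynomial $F$ in finitely many values of the record up to time $t$, with coefficients that may depend on $\psi$. Its \emph{virtual state} and its \emph{response} are
\begin{equation}
\Xi_F^\lambda=2^n\,\E_0[F\tilde\rho^\lambda(t)],\qquad
\cM_F(\lambda)=\ip{J^\lambda}{\Xi_F^\lambda},
\end{equation}
where the superscript specifies the coefficients used in Eq.~\eqref{eq:linear}.

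The response at the true coefficients can be measured. Choose $w_0,\dots,w_q$ such that $\sum_lw_l\int_l^{l+1}f=f'(0)$ for every polynomial $f$ of degree at most $q$. Such weights exist because these $q+1$ integrals determine $f$. Put
\begin{equation}
D=\frac{1}{2\sqrt{2\Gamma_j}\,\Delta t^2}\sum_{l=0}^qw_l\,[R_j(t_{k+l+1})-R_j(t_{k+l})].
\end{equation}

\begin{lem}[Bias and variance]
\label{lem:slope}
If $(q+1)\Delta t\le1$, every filter satisfies
\begin{align}
|\E[FD]-\cM_F(\mu)|&\le C\|\Xi_F^\mu\|\,\Delta t^\beta,\\
\E[(FD)^2]&\le C\,\E[F^2]/(\Gamma\Delta t^3).
\end{align}
\end{lem}

The following property replaces the conditioning hypothesis of Ref.~\cite{Source}. For two admissible trajectories, write
\begin{equation}
E(s)=\sup_{u\le s}\max_{m'}|\lambda_{m'}(u)-\mu_{m'}(u)| .
\end{equation}

\begin{defn}[Isolating filter]
A filter $F$ is \emph{$\eta$-isolating at $\lambda$} if
\begin{equation}
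\|\Xi_F^\lambda-Q\|\le\eta
\label{eq:I1}
\end{equation}
and, for every admissible $\mu$ and every $J$ supported on the patch with $\|J\|\le1$, one has $\|\Xi_F^\mu\|\le2$ and
\begin{equation}
|\ip{J}{\Xi_F^\lambda-\Xi_F^\mu}|\le\eta E(t)+v\ell_0\!\int_0^t\!e^{v(t-s)}E(s)\,ds .
\label{eq:I2}
\end{equation}
\end{defn}

\subsection{Reconstruction step by step}
\label{sec:steps}

\begin{enumerate}
\item \textit{Acquire the data.} Record $N$ independent trajectories and their probe states. Set $\lambda=0$.
\item \textit{Estimate the responses.} For every term and every grid time, take a filter $F$ that is $\eta$-isolating at $\lambda$. Estimate $\E[FD]$ by medians of means, and call the result $\hat\cM_F$.
\item \textit{Correct the grid values.} Compute $\cM_F(\lambda)$ by propagating Pauli strings of bounded size, and set
\begin{equation}
\lambda_m(t_k)\leftarrow\lambda_m(t_k)+\hat\cM_F-\cM_F(\lambda)
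\label{eq:update}
\end{equation}
simultaneously for all $m$ and $k$. Clip the results to $[-1,1]$.
\item \textit{Interpolate.} On each interval $[t_k,t_{k+1})\cap[0,T]$, let $\lambda_m$ be the polynomial of degree less than $q$ through the values at the $q$ grid times closest to $t_k$, clipped to $[-1,1]$.
\end{enumerate}
Steps 2--4 are performed $N_{\rm it}$ times on the same data. The output $\hat\mu$ is the last iterate.

\section{Virtual-Zeno filter construction}
\label{sec:filters}

Random probes allow any Hermitian operator $O$ to be prepared virtually at time zero. As in classical shadow estimation~\cite{HKP}, the function
\begin{equation}
\phi_O(\psi)=\sum_P3^{|P|}\ip PO\,\langle\psi|P|\psi\rangle ,
\end{equation}
where $|P|$ is the weight of $P$, satisfies $2^n\E[\phi_O|\psi\rangle\langle\psi|]=O$ and $\E\phi_P^2=3^{|P|}$. Both identities factorize over the qubits. The problem is to keep the operator $Q$ from spreading until time $t$.

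Let $B=\{b_0,b_1,\dots\}$ be the union of the supports of $W_m$ and its neighbors, and let $\Omega=3^{|B|}$. Define
\begin{equation}
\cZ=\sum_p\frac{3^p}{2}\{Z_{b_p},\cdot\},\qquad
R_B=\sum_p\frac{3^pR_{b_p}}{\sqrt{2\Gamma_{b_p}}}.
\end{equation}
The commuting superoperators $\frac12\{Z_b,\cdot\}$ have eigenvalues $0,\pm1$. These are the balanced ternary digits of the eigenvalues of $\cZ$, which are the $\Omega$ integers $a$ with $|a|<\Omega/2$. We call the eigenspaces \emph{sectors}, denote their orthogonal projectors by $\cP_a$, and put $Q_a=\cP_aQ$. Each $Q_a$ is Hermitian and supported on $B$.

Every term that overlaps $Q$ flips a site of $B$ and so changes the sector. To freeze $Q$, it is therefore enough to suppress all histories in which the sector changes. The combined record $R_B$ is a noisy observation of that history. Divide $[0,t]$ into $L=\lfloor t/\tau\rfloor$ blocks of a constant length $\tau$ and a shorter remainder, and put
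\begin{equation}
y_l=\frac{R_B(l\tau)-R_B((l-1)\tau)}{\tau},\qquad
\sigma^2=\sum_p\frac{9^p}{2\Gamma_{b_p}\tau}.
\end{equation}
In the Dyson series, the deviation of a block average of the sector from its initial value turns out to be dominated by the measure
\begin{equation}
\nu=\delta_0+2\sum_{0<|a|\le\Omega}\delta_a+\mathrm{Leb}_{[-\Omega,\Omega]} ,
\end{equation}
where $a$ runs over integers. The atom at zero represents the frozen history. The total mass of $\nu^{\otimes L}$ is exponential in $L$, but a polynomial of nearly linear degree singles out this atom.

\begin{lem}[Freezing polynomial]
\label{lem:poly}
For $L\ge1$ and $\eta'\in(0,1]$ there are an integer $d$, with $L\le d\le C'L\log(2L)$, and an explicit polynomial $G\ge0$ on $\mathbb R^L$ of total degree at most $2d$, such that
\begin{equation}
G(0)=1,\qquad\int G\,d\nu^{\otimes L}\le1+\eta' .
\end{equation}
The absolute values of its coefficients sum to at most $e^{C'd}$. The constant $C'$ depends only on $\Omega$ and $\eta'$.
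\end{lem}

For $L=0$ we take $G=1$. To remove the detector noise, let $\hat G(y)=\E_gG(y+i\sigma g)$, where $g$ is a standard Gaussian vector. This is a real polynomial. Let $\gamma\le K$ be the sum of the rates of the sites flipped by $W_m$. The \emph{Zeno filter} is
\begin{equation}
F=e^{\gamma t}\sum_a\phi_{Q_a}(\psi)\,\hat G(y_1-a,\dots,y_L-a).
\label{eq:zeno}
\end{equation}
It involves a bounded number of qubits and does not depend on the Hamiltonian coefficients. In the next two propositions, $C$ may also depend on $\eta\in(0,1]$.

\begin{proposition}[Virtual Zeno effect]
\label{prop:zeno}
Let $\eta'=\eta/(3\Omega)$ and $\tau=\log(1+\eta')/(4\ell_0\Omega+K)$. The Zeno filter is $\eta$-isolating at every admissible $\lambda$, and
\begin{equation}
\E F^2\le\exp[C\,T\log T\,\log(T/\Gamma)] .
\end{equation}
The same holds for any smaller constant $\tau$.
\end{proposition}

When the monitoring is extremely weak, deconvolving the record is wasteful. One can then prepare the backward-evolved operator instead, an idea taken from Ref.~\cite{SF}.

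\begin{proposition}[Light-cone filter]
\label{prop:cone}
Suppose that $\Gamma_{\max}\le e^{-CT}$, and let $\ell=\lceil e^{CT}\rceil$. Let $O$ be the operator $(\Phi^\lambda_{t,0})^\dagger Q$ computed with the truncated generator $\Pi_\ell\cL^\lambda_s\Pi_\ell$. Then $F=\phi_O$ is $\eta$-isolating at $\lambda$.
\end{proposition}

\section{Error bounds and sample complexity}
\label{sec:bounds}

We first show that the iteration is stable, and then choose its parameters.

\begin{proposition}[A priori reconstruction error]
\label{prop:error}
There are constants $\eta\in(0,1]$ and $\kappa\ge1$, depending only on $\cD$ and $\beta$, with the following property. Let $(2q+1)\kappa\Delta t\le1$. Suppose that every filter used in Sec.~\ref{sec:steps} is $\eta$-isolating at the current iterate, and that $|\hat\cM_F-\cM_F(\mu)|$ and the numerical error in $\cM_F(\lambda)$ sum to at most $\zeta$. Then, for all $m$ and $t\le T$,
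\begin{equation}
|\hat\mu_m(t)-\mu_m(t)|\le Ce^{\kappa t}\left(2^{-N_{\rm it}}+\Delta t^\beta+\zeta\right).
\end{equation}
\end{proposition}

The reason is as follows. By Eq.~\eqref{eq:I1}, the update removes all but a small fraction of the error at time $t$. By Eq.~\eqref{eq:I2}, earlier errors enter through a kernel that does not depend on $n$. The update is then a contraction in a norm that discounts time $t$ by $e^{-\kappa t}$. Combining this with Lemma~\ref{lem:slope} and the two filters gives our main theorem.

\begin{thm}[Sample complexity]
\label{thm:main}
There is a constant $C=C(K,\cD,\beta)$ such that, for all coefficients in $\mathcal H_\beta$, the protocol achieves Eq.~\eqref{eq:goal} with probability at least $1-\delta$ from a total of
\begin{equation}
N=\left\lceil\frac{A}{\Gamma\,\epsilon^{2+3/\beta}}\log\frac{n}{\epsilon\delta}\right\rceil
\label{eq:N}
\end{equation}
trajectories, where
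\begin{equation}
A=\exp[C\,T\log T\,\log(T/\Gamma)] .
\end{equation}
If $\Gamma_{\max}\le e^{-CT}$, one may instead take $A=\exp(e^{CT})$. The record is needed only at a resolution $\Delta t\ge e^{-CT}\epsilon^{1/\beta}$. The reconstruction takes at most $nN\epsilon^{-\exp(CT)}$ arithmetic operations.
\end{thm}

If all rates are equal, the two cases together bound $A$ by a function of $T$ alone. The exponent $2+3/\beta$ is the one that the bound of Ref.~\cite{Source} would suggest if $\sigma_{\min}$ were constant and the propagation error were absent. Theorem~\ref{thm:main} attains it without either assumption.

The theorem also identifies exactly what the records reveal in the presence of detunings and $ZZ$ couplings.

\begin{cor}[Diagonal terms]
\label{cor:diagonal}
Allow diagonal terms, and split $H=H_{\rm d}+H_{\rm o}$ into its diagonal and non-diagonal parts. Put $U(t)=\exp(-i\int_0^tH_{\rm d})$ and $\tilde H=U^\dagger H_{\rm o}U$. The Pauli coefficients of $\tilde H$ can be learned with the resources of Theorem~\ref{thm:main}. Two Hamiltonians produce the same record statistics if and only if they have the same $\tilde H$. If $H_{\rm d}$ is known, $H_{\rm o}$ can be learned with the same resources.
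\end{cor}

Together with the lower bound of the next section, this gives the following picture.

\begin{mainres}
Let all qubits be monitored at rate $\Gamma\le1$, and let $\epsilon$ and $\delta$ be sufficiently small. On every fixed window, the worst-case number of trajectories needed to learn a sparsely interacting Hamiltonian with coefficients in $\mathcal H_\beta$ is
\begin{equation*}
\Theta\!\left(\frac{1}{\Gamma\,\epsilon^{2+3/\beta}}\log\frac{n}{\epsilon\delta}\right).
\end{equation*}
When the other parameters are fixed, it grows with the window at least as $e^{\Gamma T}$ and at most as $e^{O(T\log^2T)}$, with an implied constant independent of $n$.
\end{mainres}

\section{Lower bounds}
\label{sec:lower}

The first lower bound holds already for non-interacting qubits, and for learners with more freedom than our protocol uses.

\begin{thm}[Optimality]
\label{thm:lower}
Let $H(t)=\sum_{j=1}^n\mu_j(t)Y_j$ and $\Gamma_j=\Gamma$, and let $\epsilon\le c$ and $\delta\le1/64$. Consider a learner that receives the complete records of $N$ runs. Its probes may be chosen adaptively and may be entangled across the qubits and with a quantum memory. If it achieves Eq.~\eqref{eq:goal} with probability at least $1-\delta$ for all $\mu_j\in\mathcal H_\beta$, then
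\begin{equation}
N\ge\frac{c}{\Gamma\,\epsilon^{2+3/\beta}}\left[\log\frac{nT}{\epsilon\delta}+e^{\Gamma T}\log\frac n\delta\right].
\end{equation}
\end{thm}

The first term comes from short pulses of zero area, which affect the record only while they last. The second arises because the sign of a late pulse can be read only from coherence that has survived the monitoring.

The next result shows that averaging the records can be much more costly.

\begin{proposition}[Insensitivity of averaged signals]
\label{prop:tree}
For every $T\ge2$ and every common rate $\Gamma\le1$, there are two Hamiltonians on $n\ge ce^{cT}$ qubits with the same non-diagonal terms, $K\le2$, $\cD\le4$ and coefficients in $\mathcal H_\beta$, with the following properties. One coefficient differs between them by at least $c$ at some time. For every initial state, their averaged signals $\Tr[Z_j\rho(t)]$ differ by at most $2e^{-\Gamma n}$ for all $j$ and all $t\le T$. Moreover, for any $S$ probe states $\rho_s$, the exact reconstruction matrix $-i\Tr([Z_j,W_m]\rho_s(T-1))$ of some site $j$ has an active column of norm at most $2\sqrt S\,e^{-\Gamma n}$.
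\end{proposition}

Here a column is active if $W_m$ flips $j$. At fixed $\Gamma$, the local inverse problems of Ref.~\cite{Source} can therefore have a doubly exponentially small singular value, whatever the probes. Theorem~\ref{thm:main} learns these same Hamiltonians to constant accuracy from $e^{O(T\log^2T)}$ trajectories.

\section{Conclusion and outlook}
\label{sec:conclusion}

Product probes and continuous monitoring in one basis suffice to learn a time-dependent many-body Hamiltonian with a guarantee that is fixed before the experiment. The sample complexity is optimal on every fixed window. Its growth with the window is nearly the one forced by the dephasing of a single qubit, however fast the interactions spread operators.

Several limitations remain. A factor $\log^2T$ separates the exponents of the upper and lower bounds, and we have not determined the joint dependence on $T$ and $\Gamma$ when both vary. The running time is polynomial in $1/\epsilon$ with a degree that grows with $T$. The constants deteriorate rapidly with $K$ and $\cD$, and we have not tested the filter numerically. The protocol also draws a new product probe in each run, whereas Ref.~\cite{Source} uses a bounded set of probes. Finally, the rates $\Gamma_j$ are assumed known. Learning them along with the Hamiltonian, as Ref.~\cite{SF} does with projective measurements, is a natural next problem.

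\onecolumngrid
\appendix

\section{Details of the upper bound}

We first bound operator growth and prove the two lemmas. We then analyze the filters and the iteration.

\subsection{Operator-growth and concentration tools}

We use the median-of-means bound~\cite{LM} in the following form. If a real random variable has variance at most $V\ge\zeta^2$, its mean can be estimated to error $\zeta$, with failure probability $\delta'\le1/2$, from $O(V\zeta^{-2}\log(1/\delta'))$ independent samples.

The next lemma is an operator-size estimate of the kind reviewed in Ref.~\cite{CLY}. It concerns generators $\mathcal K_s=\mathcal A_s-\mathcal B$, where $\mathcal A_s=i[\sum_m\lambda_m(s)W_m,\cdot]$ with $\lambda$ admissible, and $\mathcal B\ge0$ is diagonal in the Pauli basis. The adjoint of $\cL$, run backward in time, has this form. It keeps this form when Hamiltonian or dephasing terms are deleted.

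\begin{lem}
\label{lem:growth}
(a) For real $\delta_m$, $\|[\sum_m\delta_mW_m,O]\|\le v\max_m|\delta_m|\,\|\cS O\|$.

(b) Let $J$ be supported on the patch, with $\|J\|\le1$. Let $O(s)$ solve $\dot O=\mathcal K_sO$ from $O(0)=J$, except that at finitely many times a contraction acting only on the patch is applied. For $\ell\ge\ell_0$, define $O_\ell(s)$ in the same way with $\Pi_\ell\mathcal K_s\Pi_\ell$. Then, for $s\le T$,
\begin{equation}
\|\cS O(s)\|\le\ell_0e^{vs},\qquad
\|O(s)-O_\ell(s)\|\le\xi_\ell:=v\ell T\exp(\ell_0-\ell e^{-vT}).
\end{equation}
\end{lem}

\begin{proof}
Write $P\sim P'$ if $P'\propto W_mP$ for a term $W_m$ that anticommutes with $P$. This relation is symmetric. Such a term belongs to, or is adjacent to, any set of terms covering $P$. Hence $P$ has at most $(\cD+1)\sz(P)$ neighbors, and each of them satisfies $|\sz(P')-\sz(P)|\le1$. In particular, neighboring sizes differ by a factor of at most two. In the Pauli basis, $\mathcal A_s$ is real and antisymmetric. Its entries are bounded by $2$ and vanish unless $P\sim P'$.

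For (a), normalize $\max_m|\delta_m|=1$. By the Cauchy--Schwarz inequality, the squared norm is at most
\begin{equation}
4(\cD+1)\sum_P\sz(P)\sum_{P'\sim P}|O_{P'}|^2\le8(\cD+1)^2\sum_{P'}\sz(P')^2|O_{P'}|^2\le v^2\|\cS O\|^2 .
\end{equation}

For (b), take positive numbers $f_P$. The term $-\mathcal B$ does not increase $\sum_Pf_P^2|O_P|^2$. By antisymmetry, the contribution of $\mathcal A_s$ to its derivative is
\begin{equation}
\sum_{P,P'}(f_P^2-f_{P'}^2)(\mathcal A_s)_{PP'}\operatorname{Re}(\bar O_PO_{P'})
\le\sum_Pf_P^2|O_P|^2\cdot2(\cD+1)\sz(P)\max_{P'\sim P}\left|\frac{f_P}{f_{P'}}-\frac{f_{P'}}{f_P}\right| .
\label{eq:weighted}
\end{equation}
The same estimate holds for the truncated generator. The size of a string depends only on its factors outside the patch. The inserted contractions therefore commute with $\cS$, and they do not increase the sum when $f_P$ is a function of $\sz(P)$.

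For $f_P=\sz(P)$, the maximum in Eq.~\eqref{eq:weighted} is at most $3/\sz(P)$. Thus $\|\cS O\|^2$ grows at rate at most $2v$, which proves the first bound. Next take $f_P=e^{\theta\sz(P)}$ with $\theta=e^{-vs}$. The maximum is then at most $2\sinh\theta\le3\theta$, and the resulting rate $2v\theta\sz(P)$ is cancelled by the time dependence of $\theta$. Hence $\|e^{\theta\cS}O_\ell(s)\|\le e^{\ell_0}$. The defect $(\mathcal K_s-\Pi_\ell\mathcal K_s\Pi_\ell)O_\ell=(1-\Pi_\ell)\mathcal A_sO_\ell$ involves only the component of $O_\ell$ of size exactly $\ell$. By (a), its norm is at most $v\ell\exp(\ell_0-\ell e^{-vT})$. Duhamel's formula gives the second bound.
\end{proof}

\subsection{Bias and variance: proof of Lemma~\ref{lem:slope}}

Let $\Xi=\Xi_F^\mu$ and $x_P(u)=\ip{P}{\Phi_{u,t}\Xi}$ for $u\ge t$. Taking a conditional expectation in Eq.~\eqref{eq:linear} gives $\E[F\langle Z_j\rangle_{\rm c}(u)]=x_{Z_j}(u)$. The increments of $\mathsf w_j$ after time $t$ are independent of $F$. Therefore
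\begin{equation}
\E[FD]=\frac1{2\Delta t^2}\sum_lw_l\int_{t_{k+l}}^{t_{k+l+1}}x_{Z_j}(u)\,du,\qquad
\dot x_{Z_j}(t)=\ip{-i[Z_j,H(t)]}{\Xi}=2\cM_F(\mu).
\end{equation}
We have $|x_P|\le\|\Xi\|$. The derivative $\dot x_P$ is the sum of at most $(\cD+1)|P|$ terms $\pm2\mu_mx_{P'}$, with $|P'|\le|P|+K$, and a damping term whose rate is at most $|P|$. After $q$ differentiations, $x_{Z_j}^{(q)}$ is a bounded linear combination of at most $C$ products. Each product consists of one $x_P$ of bounded weight and at most $q$ derivatives of coefficients, of orders less than $q$. On intervals of length at most one, $x_{Z_j}^{(q)}$ is thus $\alpha$-H\"older with constant $C\|\Xi\|$. The Taylor polynomial of degree $q$ at $t$ approximates $x_{Z_j}$ on $[t,t_{k+q+1}]$ to within $C\|\Xi\|\Delta t^{\beta+1}$. The weights $w_l$ are exact on that polynomial, which proves the bias bound.

By Eq.~\eqref{eq:record}, $D$ is the sum of a term bounded by $C/\Delta t$ and a Gaussian variable that is independent of $F$ and has variance at most $C/(\Gamma\Delta t^3)$. Since $\Gamma\Delta t\le1$, the second bound follows. \qed

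\subsection{The freezing polynomial: proof of Lemma~\ref{lem:poly}}

We use the classical extremal polynomial of the Christoffel function~\cite{Nevai}. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\nu$. Since $\nu(\{0\})=1$, Bessel's inequality for the indicator of $\{0\}$ gives $\sum_kp_k(0)^2\le1$. For odd $h$, the function
\begin{equation}
u(x)=\frac{\Omega\sin(h\arcsin(x/\Omega))}{hx}
\end{equation}
is a polynomial of degree $h-1$ with $u(0)=1$. It satisfies $|u(x)|\le\min\{1,\Omega/(h|x|)\}$ on $[-\Omega,\Omega]$, so
\begin{equation}
\int u^2d\nu\le1+\frac{2\pi^2\Omega^2}{3h^2}+\frac{4\Omega}h\le1+\frac{11\Omega^2}h .
\end{equation}
Expanding $u$ in the $p_k$ and using the Cauchy--Schwarz inequality gives $1\le\sum_{k<h}p_k(0)^2\int u^2d\nu$. It follows that the numbers $p_k(0)^2$ sum to one, and that a random integer $\mathsf k$ with this distribution obeys $\Pr[\mathsf k\ge h]\le22\Omega^2/h$ for every $h\ge1$. For independent copies $\mathsf k_1,\dots,\mathsf k_L$, Markov's inequality yields
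\begin{equation}
\Pr\Big[\sum_l\mathsf k_l>d\Big]\le\frac Ld\,\E\min\{\mathsf k,d\}\le\frac{22\Omega^2L(1+\log d)}d .
\end{equation}
We can therefore choose $L\le d\le C'L\log(2L)$ such that $z:=\Pr[\sum_l\mathsf k_l\le d]\ge1/(1+\eta')$. Define
\begin{equation}
G(x)=\Bigg(\frac1z\sum_{k_1+\dots+k_L\le d}\ \prod_{l=1}^Lp_{k_l}(0)\,p_{k_l}(x_l)\Bigg)^2 .
\end{equation}
Then $G(0)=1$, and orthonormality gives $\int G\,d\nu^{\otimes L}=1/z$. Each $p_k$ has norm at most one in $L^2[-1,1]$. Expanding it in Legendre polynomials shows that its absolute coefficient sum is $e^{O(k+1)}$. Since $|p_k(0)|\le1$ and there are at most $2^{L+d}$ multi-indices, the coefficient bound follows. \qed

\subsection{The Zeno filter: proof of Proposition~\ref{prop:zeno}}

\textit{Expansion over sector histories.} Split the generator as
\begin{equation}
\cL_s=\cL'_s-\sum_a\gamma_a\cP_a+\cV_s .
\end{equation}
Here $\cV_s$ is the commutator part of the terms that flip a site of $B$. The middle term is the dephasing on $B$, so $\gamma_a\ge0$ is the sum of the rates of the sites whose digit in $a$ is zero. The generator $\cL'_s$ contains the remaining Hamiltonian terms and the dephasing outside $B$. Denote its propagator by $\Phi'$. We need three facts.

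First, the terms of $\cV_s$ belong to $\mathcal C_0$, so $\cV_s$ acts on the patch and $\|\cV_s\|\le2\ell_0$. Multiplication on either side by a string that flips $b\in B$ changes the digit of $b$. Balanced ternary expansions are unique, so $\cP_a\cV_s\cP_a=0$.

Second, $\cL'_s$ commutes with every $\cP_a$. Every term overlapping $W_m$ is non-diagonal and supported in $B$, so it belongs to $\cV_s$. As $Q$ and $W_m$ have the same support, $\cL'_sQ=0$, and hence $\cL'_sQ_a=0$.

Third, $Q$ and $W_m$ flip the same sites, so $\gamma_a=\gamma$ whenever $Q_a\ne0$.

For $u\in\mathbb R^L$, let $u(s)=u_l/\tau$ on block $l$ and $u(s)=0$ on the remainder. Under $\E_0$, the variable $\exp(u\cdot y-\sigma^2|u|^2/2)$ is the exponential martingale of $\int u(s)\,dR_B$ at time $t$. Let $\mathcal U_u$ be the propagator of $\cL_s+u(s)\cZ$ over $[0,t]$. It\^o's product rule and Eq.~\eqref{eq:linear} give the tilted-Liouvillian identity~\cite{Tilloy}
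\begin{equation}
2^n\E_0\big[\phi_{Q_a}e^{u\cdot y-\sigma^2|u|^2/2}\tilde\rho(t)\big]=\mathcal U_uQ_a .
\label{eq:tilt}
\end{equation}
All stochastic equations here are linear with bounded coefficients, so all moments are finite and we may differentiate in $u$.

A \emph{history} $\pi$ starting at $a$ is a step function with values $a=a_0,a_1,\dots,a_p$, consecutive ones distinct, and jump times $0<s_1<\dots<s_p<t$. We write $\int_ad\pi$ for the sum over $p$ and the values, combined with the Lebesgue integral over the jump times. Put
\begin{equation}
\mathcal T_\pi=\Phi'_{t,s_p}\cP_{a_p}\cV_{s_p}\cdots\Phi'_{s_2,s_1}\cP_{a_1}\cV_{s_1}\Phi'_{s_1,0},\qquad
x_l(\pi)=\frac1\tau\int_{(l-1)\tau}^{l\tau}\pi(s)\,ds-a .
\end{equation}
The Dyson series in $\cV$ converges absolutely and gives
\begin{equation}
e^{-a\sum_lu_l}\,\mathcal U_uQ_a=\int_ad\pi\;e^{u\cdot x(\pi)}\,e^{-\int_0^t\gamma_{\pi(s)}ds}\,\mathcal T_\pi Q_a .
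\end{equation}
Applying $G(\partial_u)$ at $u=0$ turns $e^{u\cdot y-\sigma^2|u|^2/2}$ into $\hat G(y)$. With Eqs.~\eqref{eq:zeno} and~\eqref{eq:tilt}, this proves
\begin{equation}
\Xi_F=\sum_a\int_ad\pi\;G(x(\pi))\,e^{\int_0^t(\gamma-\gamma_{\pi(s)})ds}\,\mathcal T_\pi Q_a .
\label{eq:paths}
\end{equation}
The histories without jumps contribute exactly $\sum_aQ_a=Q$, for any Hamiltonian coefficients.

\textit{Suppression of the other histories.} Fix $a$ with $Q_a\ne0$, and give a history with $p$ jumps the weight
\begin{equation}
\omega(\pi)=(4\ell_0)^p\exp\big(K\,|\{s:\pi(s)\ne a\}|\big).
\end{equation}
The exponential here dominates the one in Eq.~\eqref{eq:paths}, and $\omega$ factorizes over the blocks. Consider one block and any sector at its start. We claim that the image of $\omega\,d\pi$ under $x_l$ is at most $\nu$.

If the block has no jump, then either $x_l=0$ with weight one, or $x_l$ is a nonzero integer with weight $e^{K\tau}\le2$. Suppose that it has $p\ge1$ jumps. There are at most $\Omega^p$ sequences of values, and the first $p-1$ jump times range over a set of volume $\tau^{p-1}/(p-1)!$. Once these are fixed, $x_l$ is an affine function of the last jump time, with slope at least $1/\tau$ in absolute value. These histories therefore give a density on $[-\Omega,\Omega]$ that is at most
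\begin{equation}
e^{K\tau}\sum_{p\ge1}\frac{(4\ell_0\Omega\tau)^p}{(p-1)!}=4\ell_0\Omega\tau\,e^{(4\ell_0\Omega+K)\tau}\le\eta'(1+\eta')\le1 .
\end{equation}
This proves the claim. The remainder interval has total weight at most $e^{(4\ell_0\Omega+K)\tau}\le1+\eta'$. Since $G\ge0$, we can integrate out the remainder and then the blocks, from last to first. This gives $\int_aG\omega\,d\pi\le(1+\eta')\int G\,d\nu^{\otimes L}\le1+3\eta'$. The history without jumps contributes exactly one. Summing over the sectors with $Q_a\neq0$, we obtain
\begin{equation}
\sum_a\int_{a,\;p\ge1}G(x(\pi))\,\omega(\pi)\,d\pi\le3\Omega\eta'=\eta .
\label{eq:mass}
\end{equation}

\textit{Isolation.} We have $\|Q_a\|\le1$ and $\|\mathcal T_\pi\|\le(2\ell_0)^p$. Equations~\eqref{eq:paths} and~\eqref{eq:mass} thus give $\|\Xi_F^\lambda-Q\|\le\eta$, and hence $\|\Xi_F^\lambda\|\le2$, for every admissible $\lambda$.

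To compare $\lambda$ with $\mu$, telescope $(\mathcal T^\lambda_\pi-\mathcal T^\mu_\pi)^\dagger J$ over the factors of $\mathcal T_\pi$. Each of the $p$ jumps contributes at most $(2\ell_0)^pE(t)$. For the factors $\Phi'$, use Duhamel's formula. The difference of the generators at time $s$ acts on an operator obtained from $J$ by backward evolution for a time $t-s$, interrupted by jumps. Divided by $2\ell_0$, each jump is a contraction on the patch, so Lemma~\ref{lem:growth} applies. We obtain
\begin{equation}
\|(\mathcal T^\lambda_\pi-\mathcal T^\mu_\pi)^\dagger J\|\le(2\ell_0)^p\Big[pE(t)+v\ell_0\int_0^te^{v(t-s)}E(s)\,ds\Big].
\label{eq:telescope}
\end{equation}
The histories without jumps cancel in $\Xi_F^\lambda-\Xi_F^\mu$. Since $p\le2^p$, Eqs.~\eqref{eq:mass} and~\eqref{eq:telescope} prove Eq.~\eqref{eq:I2}.

\textit{Second moment.} Under the physical law, Eq.~\eqref{eq:record} shows that $y_l$ differs from $\sigma g'_l$ by at most $\Omega/2$, where $g'$ is a standard Gaussian vector. By the coefficient bound of Lemma~\ref{lem:poly},
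\begin{equation}
|\hat G(y_1-a,\dots,y_L-a)|\le e^{Cd}\,\E_g(\Omega+\sigma|g'|+\sigma|g|)^{2d}.
\end{equation}
We have $\E|g|^{4d}\le(L+4d)^{2d}$, $\sigma^2\le C/\Gamma$ and $|\phi_{Q_a}|\le C$. The inequalities of Jensen and Minkowski then give $\E F^2\le e^{2KT}(Cd/\Gamma)^{2d}$. Since $d\le CT\log T$, the stated bound follows. For $L=0$, the filter is bounded by a constant. \qed

\subsection{The light-cone filter: proof of Proposition~\ref{prop:cone}}

Here $\Xi_F^\mu=\Phi^\mu_{t,0}O$ and $\|O\|\le1$. Equation~\eqref{eq:I2} follows from Duhamel's formula and Lemma~\ref{lem:growth}, exactly as in Eq.~\eqref{eq:telescope} with $p=0$ and $\Phi$ in place of $\Phi'$.

Write $\Phi=\Phi^\lambda_{t,0}$. Lemma~\ref{lem:growth} gives $\|O-\Phi^\dagger Q\|\le\xi_\ell\le\eta/2$ when $C$ is large enough. It remains to compare $\Phi\Phi^\dagger Q$ with $Q$. We use the fact that norm is lost at a rate controlled by operator size~\cite{SY}. Let $Q(s)$ be the exact backward evolution of $Q$. The dephasing satisfies $\mathcal B\le K\Gamma_{\max}\cS$, and $0\le\Phi\Phi^\dagger\le1$. Hence
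\begin{equation}
\|Q-\Phi\Phi^\dagger Q\|^2\le1-\|\Phi^\dagger Q\|^2=2\int_0^t\ip{Q(s)}{\mathcal BQ(s)}\,ds\le\frac{2K\ell_0}{v}\,\Gamma_{\max}e^{vT}\le\frac{\eta^2}4 ,
\end{equation}
again for $C$ large enough. Thus $\|\Phi O-Q\|\le\eta$. \qed

\subsection{Stability of the iteration: proof of Proposition~\ref{prop:error}}

We use an exponentially weighted norm, as in Bielecki's treatment of Volterra equations~\cite{Bielecki}. For the current iterate, put $\mathsf e=\max_{m,k}e^{-\kappa t_k}|\lambda_m(t_k)-\mu_m(t_k)|$, where $t_k$ runs over the grid. The interpolation at time $s$ uses nodes within $(2q+1)\Delta t\le1/\kappa$ of $s$. It has bounded weights and is exact on polynomials of degree less than $q$. Clipping does not increase the error. Hence
\begin{equation}
E(s)\le C_1e^{\kappa s}(\mathsf e+\Delta t^\beta),
\label{eq:interp}
\end{equation}
where $C_1\ge1$ depends only on $\beta$. Using $\ip{J^\lambda-J^\mu}{Q}=\lambda_m(t)-\mu_m(t)$, we find
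\begin{equation}
\lambda_m(t)+\cM_F(\mu)-\cM_F(\lambda)-\mu_m(t)=-\ip{J^\lambda-J^\mu}{\Xi_F^\lambda-Q}-\ip{J^\mu}{\Xi_F^\lambda-\Xi_F^\mu}.
\end{equation}
Moreover, $\|J^\mu\|\le\sqrt{\cD+1}$ and $\|J^\lambda-J^\mu\|\le\sqrt{\cD+1}\,E(t)$. By Eqs.~\eqref{eq:I1}, \eqref{eq:I2} and~\eqref{eq:interp}, the weighted error after the update~\eqref{eq:update} satisfies
\begin{equation}
\mathsf e_{\rm new}\le\zeta+C_1\sqrt{\cD+1}\left(2\eta+\frac{v(\cD^2+1)}{\kappa-v}\right)(\mathsf e+\Delta t^\beta).
\end{equation}
Choose $\eta=1/(8C_1\sqrt{\cD+1})$ and $\kappa=v+4C_1v(\cD^2+1)\sqrt{\cD+1}$. Then $\mathsf e_{\rm new}\le\zeta+(\mathsf e+\Delta t^\beta)/2$. Initially $\mathsf e\le1$, so finally $\mathsf e\le2^{-N_{\rm it}}+\Delta t^\beta+2\zeta$. Equation~\eqref{eq:interp} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\eta$ and $\kappa$ from Proposition~\ref{prop:error}, and a constant $\tau$ that satisfies Proposition~\ref{prop:zeno} for all targets. Put $\zeta=c\,\epsilon e^{-\kappa T}$ and $N_{\rm it}=\lceil\log_2(1/\zeta)\rceil$. Let $\Delta t$ be the largest number with $\tau/\Delta t\in\mathbb N$, $(2q+1)\kappa\Delta t\le1$ and $\Delta t^\beta\le c\zeta$. Then $\Delta t\ge e^{-CT}\epsilon^{1/\beta}$, and $F$ and $D$ depend only on the sampled record. For small $c$, the bias in Lemma~\ref{lem:slope} is at most $\zeta/3$. By Proposition~\ref{prop:error}, it remains to make the statistical and numerical errors at most $\zeta/3$ each.

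\textit{Statistical error.} The Zeno filters do not depend on the iterate, and there are at most $rT/\Delta t$ of them. By Lemma~\ref{lem:slope}, the median-of-means bound and a union bound, it suffices to take
\begin{equation}
N\ge\frac{C\exp[CT\log T\log(T/\Gamma)]}{\Gamma\,\Delta t^3\,\zeta^2}\,\log\frac{rT}{\Delta t\,\delta}.
\end{equation}
This is Eq.~\eqref{eq:N}, once factors $e^{CT}$ are absorbed into $A$.

A light-cone filter has the form $\sum_PO_P\phi_P$, with $|O_P|\le1$. The sum runs over the at most $e^{C\ell}$ strings of size at most $\ell$, and $\E\phi_P^2\le3^{K\ell}$. We estimate each $\E[\phi_PD]$ once, to accuracy $e^{-C\ell}\zeta/3$, and define $\hat\cM_F$ by linearity. When all these estimates succeed, the error is at most $\zeta/3$ for all such filters simultaneously. The dependence of $O$ on the data is therefore harmless. The same union bound gives Eq.~\eqref{eq:N} with $A=\exp(e^{CT})$.

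\textit{Numerical error and running time.} For a Zeno filter, Eq.~\eqref{eq:tilt} expresses $\cM_F(\lambda)$ through the Taylor coefficients of $\mathcal U_uQ_a$ of order at most $2d$ in $u$. Replace $\cL_s$ by $\Pi_{\ell'}\cL_s\Pi_{\ell'}$. The projector commutes with $\cV_s$ and $\cP_a$, so this only truncates the factors $\Phi'$ in Eq.~\eqref{eq:paths}. By Lemma~\ref{lem:growth} and Eq.~\eqref{eq:mass}, the response changes by at most $C\xi_{\ell'}$. For a light-cone filter, $\cM_F(\lambda)=\ip{(\Phi^\lambda_{t,0})^\dagger J^\lambda}{O}$, and Lemma~\ref{lem:growth} gives the same bound directly. A cutoff $\ell'=\lceil e^{CT}\log(1/\epsilon)\rceil$ makes this error at most $\zeta/6$.

The truncated Taylor coefficients solve a linear differential equation of dimension $e^{C(\ell'+d)}$ whose generator has norm at most $C\ell'$. On each sampling interval, $\lambda$ has Lipschitz constant at most $C/\Delta t$. Euler's method therefore evaluates the response to accuracy $\zeta/6$ in $e^{C(\ell'T+d)}/(\zeta\Delta t)\le\epsilon^{-\exp(CT)}$ operations. The operator $O$ of a light-cone filter is needed only to constant accuracy and is computed in the same way. Evaluating the filters of one target and one grid time on one trajectory takes at most $\exp(e^{CT})$ operations. Summing over targets, grid times, trajectories and iterations gives the stated running time. \qed

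\subsection{Proof of Corollary~\ref{cor:diagonal}}

The unitary $U$ commutes with all $Z_j$, and $U(0)=1$. Hence $U^\dagger\tilde\rho\,U$ solves Eq.~\eqref{eq:linear} with Hamiltonian $\tilde H$ and has the same trace as $\tilde\rho$. Thus $H$ and $\tilde H$ produce the same record statistics. For a non-diagonal term,
\begin{equation}
U^\dagger W_mU=W_m\prod_{m'}\big(\cos2\theta_{m'}-i\sin2\theta_{m'}\,W_{m'}\big),\qquad\theta_{m'}(t)=\int_0^t\mu_{m'},
\label{eq:frame}
\end{equation}
where the product runs over the at most $\cD$ diagonal terms that anticommute with $W_m$. So $\tilde H$ has a known list of non-diagonal terms, of bounded weight and degree. Each of its coefficients is a sum of boundedly many products of some $\mu_m$ with these sines and cosines, and so lies in $C\mathcal H_\beta$. After rescaling time by a constant, Theorem~\ref{thm:main} applies to $\tilde H$. Since $\epsilon$ and $\delta$ are arbitrary, the record statistics determine $\tilde H$. If $H_{\rm d}$ is known, then $\mu_m=\ip{U^\dagger W_mU}{\tilde H}$. By Eq.~\eqref{eq:frame}, this formula amplifies errors by at most $2^{\cD}$. \qed

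\section{Details of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

We combine the bump construction of nonparametric statistics~\cite{Tsybakov} with the simulation of channels by program states~\cite{Ji}.

\begin{lem}
\label{lem:program}
Let $\mathsf V_\pm$ be isometries with $\mathsf V_+^\dagger\mathsf V_-=(1-p)\,1$, where $0\le p\le1/2$. Suppose that a run depends on $M$ unknown signs $b_1,\dots,b_M$ only through one use of each $\mathsf V_{b_k}$. If $N$ runs identify all signs with probability at least $1-\delta$, where $\delta\le1/64$, then $Np\ge\frac18\log(M/\delta)$.
\end{lem}

\begin{proof}
Choose unit vectors $\varphi_\pm$ with overlap $1-p$. The map $\psi\otimes\varphi_\pm\mapsto\mathsf V_\pm\psi$ preserves inner products, so it extends to an isometry that does not depend on the sign. Any strategy with $N$ runs can thus be simulated by a measurement on $\bigotimes_k\varphi_{b_k}^{\otimes N}$. Let $\rho_\pm$ be the projectors onto $\varphi_\pm^{\otimes N}$, and put $\Lambda=(\rho_++\rho_-+|\rho_+-\rho_-|)/4$. Then $\Lambda\ge\rho_\pm/2$, and so $\Lambda^{\otimes M}\ge2^{-M}\bigotimes_k\rho_{b_k}$. For uniformly random signs, the success probability is at most
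\begin{equation}
(\Tr\Lambda)^M=\left(\frac{1+\sqrt{1-(1-p)^{2N}}}2\right)^M\le\exp\!\left[-\frac M4(1-p)^{2N}\right].
\end{equation}
Hence $e^{-4Np}\le(1-p)^{2N}\le8\delta/M\le\sqrt{\delta/M}$.
\end{proof}

\textit{A single pulse.} For one qubit with $H=\mu(t)Y$, Eq.~\eqref{eq:linear} is solved by $\tilde\rho=V\rho V^\dagger$, where $V(0)=1$ and
\begin{equation}
dV=(-i\mu Y-\Gamma/4)V\,dt+\sqrt{\Gamma/2}\,ZV\,dR .
\end{equation}
The matrix $V$ is real. It\^o's formula gives $\E_0V^\dagger V=1$ and $\det V(t)=e^{-\Gamma t}$. Reversing the sign of $\mu$ conjugates $V$ by $Z$, and reversing the sign of $R$ conjugates it by $Y$. We regard $V$ as an isometry $\mathsf V$ from $\mathbb C^2$ into the square-integrable $\mathbb C^2$-valued functions of the record.

Fix smooth functions $g_1,g_2$ with disjoint supports in $(0,1)$, zero integral and supremum norm $2$. For an angle $\chi$, consider the pulses
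\begin{equation}
\mu_\pm(t)=\pm\epsilon\,[\cos\chi\;g_1(t/h)+\sin\chi\;g_2(t/h)],\qquad h=(C\epsilon)^{1/\beta}\le1 .
\end{equation}
For $C$ large enough, every concatenation of such pulses and idle periods lies in $\mathcal H_\beta$. Each pulse reaches the magnitude $\sqrt2\,\epsilon$, so Eq.~\eqref{eq:goal} determines its sign.

Let $V_\pm$ be the matrices for these pulses at time $h$. The angle $\vartheta(t)=\int_0^t\mu_+$ obeys $|\vartheta|\le2\epsilon h$ and $\vartheta(h)=0$. The rotated matrices $\tilde V_\pm=e^{\pm i\vartheta Y}V_\pm$ solve
\begin{equation}
d\tilde V_\pm=-\frac\Gamma4\tilde V_\pm\,dt+\sqrt{\Gamma/2}\,Z_\pm\tilde V_\pm\,dR,\qquad Z_\pm=e^{\pm i\vartheta Y}Ze^{\mp i\vartheta Y},
\end{equation}
and $\|Z_+-Z_-\|_\infty\le8\epsilon h$. Their difference starts at zero and solves the equation for $\tilde V_+$ with the additional source $\sqrt{\Gamma/2}\,(Z_+-Z_-)\tilde V_-\,dR$. Since $\Gamma h\le1$, the Burkholder--Davis--Gundy and Gr\"onwall inequalities give, in the Frobenius norm,
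\begin{equation}
\E_0\|V_\pm\|_{\rm F}^4\le C,\qquad\E_0\|V_+-V_-\|_{\rm F}^4\le C(\Gamma\epsilon^2h^3)^2 .
\label{eq:moments}
\end{equation}

The real matrix $\mathsf V_+^\dagger\mathsf V_-=\E_0V_+^\dagger V_-$ commutes with $Y$, because Wiener measure is invariant under $R\mapsto-R$. It therefore equals $(1-p)\,1+p'\,iY$ with real $p$ and $p'$. Replacing $\chi$ by $\chi+\pi$ transposes this matrix and so reverses the sign of $p'$. By continuity, $p'=0$ for some $\chi$. Taking the trace gives
\begin{equation}
p=\tfrac14\,\E_0\|V_+-V_-\|_{\rm F}^2\le C\Gamma\epsilon^2h^3 .
\label{eq:p}
\end{equation}

\textit{The first term.} On each qubit, place $\lfloor T/h\rfloor$ consecutive pulses with this $\chi$ and unknown signs. A run applies the corresponding isometries and reads the records. For $\epsilon\le c$ we have $p\le1/2$, and Lemma~\ref{lem:program} with $M=n\lfloor T/h\rfloor$ gives $N\ge c\,\Gamma^{-1}\epsilon^{-2-3/\beta}\log(nT/\epsilon\delta)$.

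\textit{The second term.} Let each qubit idle until time $T-h$ and then receive one pulse. The idle period contributes a diagonal matrix $V_0$ with determinant $e^{-\Gamma(T-h)}$. The record is the outcome of a measurement with operator density $\mathsf E_\pm=V_0V_\pm^\dagger V_\pm V_0$. Since the learner receives only the record, the run can be implemented with the isometries defined by $V'_\pm=\mathsf E_\pm^{1/2}$. These matrices are real and have the same two symmetries as $V_\pm$. They depend continuously on $\chi$ in mean square, by the Powers--St{\o}rmer inequality $\|\mathsf E^{1/2}-\tilde{\mathsf E}^{1/2}\|_{\rm F}^2\le\|\mathsf E-\tilde{\mathsf E}\|_1$. As before, some $\chi$ makes their overlap scalar, and $p$ is given by the equality in Eq.~\eqref{eq:p} with $V'_\pm$.

For a positive $2\times2$ matrix, $\mathsf E^{1/2}=(\mathsf E+s)/\sqrt{\Tr\mathsf E+2s}$, where $s=\sqrt{\det\mathsf E}\le\frac12\Tr\mathsf E$. Here $s=e^{-\Gamma T}$. The matrices $\mathsf E_\pm$ have equal diagonals and off-diagonal entries $\pm e^{-\Gamma(T-h)}(V_+^\dagger V_+)_{01}$. Since $V_+-V_-$ is twice the off-diagonal part of $V_+$, we have $|(V_+^\dagger V_+)_{01}|\le\|V_+\|_{\rm F}\|V_+-V_-\|_{\rm F}$. Consequently,
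\begin{equation}
\|V'_+-V'_-\|_{\rm F}^2\le2e^{-\Gamma T+2\Gamma h}\,\|V_+\|_{\rm F}^2\,\|V_+-V_-\|_{\rm F}^2 .
\end{equation}
By Eq.~\eqref{eq:moments} and the Cauchy--Schwarz inequality, $p\le Ce^{-\Gamma T}\Gamma\epsilon^2h^3$. Lemma~\ref{lem:program} with $M=n$ gives the second term. Averaging the two lower bounds proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}

Place the qubits on a complete binary tree of depth $h$ with root $0$, so that $n=2^{h+1}-1$. The terms are $X_0$ and the strings $Z_aX_b$ for each parent $a$ and child $b$. Then $K\le2$ and $\cD\le4$.

Consider one edge driven by $f(s)Z_aX_b$, and let $P\in\{X_a,Y_a\}$. The string $P'=iZ_aX_bP$ flips both sites. Under backward evolution, with $s$ the backward time, $P$ becomes $c_1P+c_2P'$, where
\begin{equation}
\dot c_1=-\Gamma c_1-2fc_2,\qquad\dot c_2=2fc_1-2\Gamma c_2 .
\end{equation}
The polar angle $\varphi$ of $(c_1,c_2)$ obeys $\dot\varphi=2f-\Gamma\sin\varphi\cos\varphi\ge2f-1/2$. Take a smooth pulse with values in $[0,1]$, supported in an interval of length $\tau_0\ge\pi$ and equal to one on half of it. For a large enough constant $\tau_0$, it can be chosen in $\mathcal H_\beta$. Its final angle is at least $\pi/2$, while the zero pulse gives angle zero. Some multiple of it, by a factor in $(0,1]$, therefore gives exactly $\pi/2$. That pulse maps $P$ to a multiple of $P'$, with a factor of modulus at most one.

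Going backward from time $T-1$, apply this pulse level by level. At each level, drive first all edges to left children and then all edges to right children. Each round acts on disjoint pairs. After $2h$ rounds, $Y_0$ has become a multiple, of modulus at most one, of a string that flips all $n$ qubits. Choose $h=\lfloor(T-2)/(2\tau_0)\rfloor$, so that $n\ge ce^{cT}$, and set $H=0$ during the remaining initial period. That period has length at least one and damps the string by a factor of at most $e^{-\Gamma n}$. Thus $|\Tr[Y_0\rho(T-1)]|\le e^{-\Gamma n}$ for every initial state. The column of $X_0$ in the reconstruction matrix of the root has entries $2\Tr[Y_0\rho_s(T-1)]$, which proves the last claim.

The two Hamiltonians agree up to time $T-1$ and then equal $\pm g(t)X_0$, where $g\in\mathcal H_\beta$ is a smooth bump of height $c$ supported in $(T-1,T)$. The signals of all qubits other than the root coincide. Evolved back to time $T-1$, the operator $Z_0$ becomes $c_3Z_0\pm c_4Y_0$, with the same $c_3$ and $c_4$ in both cases and $|c_4|\le1$. The signals of the root therefore differ by at most $2e^{-\Gamma n}$. \qed

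\end{document}
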